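# Which Long-Run Covariance Kernels Occur in Time-Series Quantile Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-smoothing inference over a range of quantiles depends on the long-run covariance kernel of the quantile score. We ask which kernels can occur. Fix the marginal law of a regular linear quantile regression with bounded regressors, and consider stationary processes with bounded two-period conditional densities. A kernel that dominates a positive multiple of the i.i.d. kernel is attained under geometric β-mixing if and only if it differs from the i.i.d. kernel by the double integral of a centered, exponentially integrable function. For such a kernel to be attained with mixing of order $l^{-a}$, $a>2$, it is necessary that this function have a tail of order $r^{-a}$, and sufficient that it have a tail of order $r^{-a-2}$. Both exponents are sharp: in an explicit example, reversing the sign of the dependence costs two powers of the mixing rate. It follows that, under geometric mixing, every positive definite covariance matrix occurs on a finite grid, the Sup-t limit has no universal critical value, and studentization cancels no part of the covariance function of the estimator.

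## 1 Introduction

Quantile regression (QR) is widely used to study how a predictor moves different parts of the distribution of a time series. With martingale-difference scores, inference over a range of quantiles can be made free of nuisance parameters (Qu, 2008). With serially correlated scores, fixed-smoothing methods (Kiefer and Vogelsang, 2005; Müller, 2007) retain this property at a single quantile, because the long-run variance cancels from the t-ratio (Hwang and Valdés, 2025).

Chen, Galvao, Rho, Vogelsang and Yoon (2026), henceforth CGRVY, extend these heteroskedasticity and autocorrelation robust (HAR) methods to a continuum of quantiles. They assume geometric β-mixing and bounded two-period conditional densities. Their limits involve the long-run covariance kernel $\Lambda(\tau_1,\tau_2)$, which they estimate and then use to simulate critical values. How far this can be improved depends on what the assumptions imply about $\Lambda$. A small set of possible kernels might allow a least favorable critical value, a partial cancellation, or a restricted estimator.

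This paper determines that set for bounded regressors, apart from its degenerate boundary. Every attainable kernel has the form
$$\Lambda(\tau_1,\tau_2)=(\tau_1\wedge\tau_2-\tau_1\tau_2)\,\mathrm E[x_tx_t']+\int_0^{\tau_1}\!\!\int_0^{\tau_2}k(u,v)\,dv\,du,\qquad \iint e^{c\|k\|}<\infty\ \text{ for some }c>0.$$
Conversely, for every nondegenerate kernel of this form we construct a process that attains it exactly, with the marginal law prescribed in advance.

To illustrate, let $x_t=1$ and let $k$ be a small perturbation with a singularity on the diagonal. A singularity $\pm\{\log(1/|u-v|)\}^{\theta}$ is compatible with geometric mixing exactly when $\theta\le1$, whatever its sign. Power singularities require slower mixing, and then the sign matters. In our example with singularity $\pm|u-v|^{-1/s}$, $s>4$, the supremum of the attainable polynomial mixing exponents is $s$ for the plus sign and $s-2$ for the minus sign.

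The main difficulty is to produce an unbounded $k$ of arbitrary sign. Each lag contributes a bounded amount to $k$, so a value of size $n$ needs order $n$ lags. To retain geometric mixing, our construction uses only the first $O(n)$ of them, and all lags must act on the same observations without interfering with each other. We achieve this with a sequence of random moves, each of which reduces to an independent redraw when its input is averaged out.

The paper relates to three strands of the literature. The first is empirical process theory for mixing sequences (Berkes and Philipp, 1977; Arcones and Yu, 1994; Doukhan, Massart and Rio, 1995), which passes from a process to its Gaussian limit. We know of no published converse for geometric or polynomial β-mixing. Our basic necessary condition is elementary, and is in the spirit of the variance bounds of Castellana and Leadbetter (1986) and Viennet (1997). Covariances of the displayed form, with square-integrable $k$, are familiar from Shepp's (1966) description of Gaussian measures equivalent to Wiener measure.

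The second strand constructs mixing processes with prescribed features. Kesten and O'Brien (1976) prescribe mixing rates, and Bradley (2011) controls the covariance matrices of partial sums of Gaussian vectors. Gaussian constructions do not solve our problem, since the scores at all quantile levels are nonlinear functions of one observation with a given law.

The third strand is the realizability problem for pair correlations (Ambartzumian and Sukiasian, 1991; Kuna, Lebowitz and Speer, 2007). The closest result is Theorem 3.4 of the latter paper, which realizes a bounded pair function under stability and low-density conditions. We prescribe less, namely the sum of the pair functions over lags. In return we need neither boundedness nor smallness, and we control the mixing rate.

Section 2 sets out the model, Section 3 states the main results, and Section 4 draws their consequences for inference. Section 5 concludes. Appendix A contains the main proofs, and Appendix B proves three auxiliary lemmas.

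## 2 Econometric Model

Let $y_t$ be a scalar outcome, let $x_t$ be a $p\times1$ vector, and let $\mathcal T=[\epsilon,1-\epsilon]$ with $0<\epsilon<1/2$. We call $[0,\epsilon)$ and $(1-\epsilon,1]$ the *end intervals*. The marginal law of $(y_t,x_t)$ is fixed throughout, and every result below assumes the following condition.

**Assumption 1.**

(i) The vector $x_t$ is bounded, its first entry is one, and $Q=\mathrm E[x_tx_t']$ is positive definite.

(ii) For $\tau\in\mathcal T$, the conditional $\tau$-quantile of $y_t$ is $x_t'\beta_0(\tau)$.

(iii) The conditional density $f(y|x)$ is continuously differentiable in $y$ and bounded by $\bar f$. Between the conditional $\epsilon$- and $(1-\epsilon)$-quantiles, it is at least $\underline f>0$ and its derivative is uniformly bounded.

A strictly stationary process with this marginal law is **admissible** if
$$f(y_0,y_j\mid x_0,x_j)\le\check f\quad\text{for all }j\ge1\text{ and some }\check f<\infty. \tag{1}$$
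Its mixing coefficient $\beta(l)$ is the total variation distance between the joint law of the observations at times $t\le0$ and $t\ge l$ and the product of their two laws. The process is *finitely dependent* if $\beta(l)=0$ for large $l$.

An admissible, geometrically β-mixing process satisfies Assumption 3 of CGRVY, whose parts (vi) and (vii) follow from the ergodic theorem. Conversely, every process in their model with bounded regressors is admissible for its own marginal law.

The rank $U_t=F(y_t|x_t)$ is uniform and independent of $x_t$. With $\psi_\tau(u)=I(u\le\tau)-\tau$, the score is $z_t(\tau)=-x_t\psi_\tau(U_t)$. Its long-run covariance kernel on $\mathcal T^2$ is
$$\Lambda(\tau_1,\tau_2)=\sum_{j=-\infty}^{\infty}\mathrm{Cov}\big(z_0(\tau_1),z_j(\tau_2)\big).$$
For i.i.d. data this equals $\Lambda_0(\tau_1,\tau_2)=(\tau_1\wedge\tau_2-\tau_1\tau_2)Q$. We call a kernel $\Lambda$ **nondegenerate** if $\Lambda-\lambda\Lambda_0$ is positive semidefinite for some $\lambda\in(0,1)$.

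A **dependence density** is a square-integrable function $k:[0,1]^2\to\mathbb R^{p\times p}$ that satisfies $k(u,v)=k(v,u)'$, integrates to zero in each argument, and is constant in each argument on each end interval. The last requirement is a normalization, since only levels in $\mathcal T$ are used. Define
$$\Lambda_k(\tau_1,\tau_2)=\Lambda_0(\tau_1,\tau_2)+\int_0^{\tau_1}\!\!\int_0^{\tau_2}k(u,v)\,dv\,du,\qquad \omega_k(r)=\mathrm{Leb}\{\|k\|>r\}. \tag{2}$$

Let $\mathcal H\subset L^2([0,1];\mathbb R^p)$ consist of the mean-zero functions that are constant on each end interval. The functions $c\psi_\tau$, with $c\in\mathbb R^p$ and $\tau\in\mathcal T$, span a dense subspace of $\mathcal H$, and the integral operator $k$ vanishes on $\mathcal H^\perp$. Hence $\Lambda_k$ determines $k$. For the same reason, $\Lambda_k$ is nondegenerate if and only if, for some $\lambda\in(0,1)$,
$$\iint g(u)'k(u,v)g(v)\,du\,dv\ \ge\ -(1-\lambda)\int g'Qg\qquad\text{for all }g\in L^2. \tag{3}$$
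The operator $Q^{-1/2}kQ^{-1/2}$ is compact. Among positive semidefinite kernels of the form (2), nondegeneracy therefore excludes only those for which this operator has the eigenvalue $-1$.

## 3 Attainable Long-Run Covariance Kernels

We now present the main result. The case $\gamma=1$ is the setting of CGRVY.

**Theorem 3.1.** *Let $\Lambda$ be a nondegenerate covariance kernel on $\mathcal T^2$, and let $\gamma>0$. The following statements are equivalent.*

1. *$\Lambda$ is the long-run covariance kernel of an admissible process with $\beta(l)=O(e^{-cl^\gamma})$ for some $c>0$.*
2. *$\Lambda=\Lambda_k$ for a dependence density with $\iint\exp(c'\|k\|^\gamma)<\infty$ for some $c'>0$.*

*Similarly, $\Lambda$ is attained by a finitely dependent admissible process if and only if $\Lambda=\Lambda_k$ with $k$ bounded. The conditions on $k$ are necessary even without nondegeneracy.*

**Remark 3.1.** Nondegeneracy cannot be deleted from the sufficiency statement. Let $p=1$, fix $\tau\in\mathcal T$, and put $k(u,v)=-\psi_\tau(u)\psi_\tau(v)/\{\tau(1-\tau)\}$. Then $k$ is bounded, $\Lambda_k$ is positive semidefinite, and $\Lambda_k(\tau,\tau)=0$. If this kernel were attained at one of the above rates, the partial sums of $\psi_\tau(U_t)$ would be bounded in $L^2$. We could then write $\psi_\tau(U_t)=\xi_t-\xi_{t-1}$ for a stationary functional $\xi_t$ of the process. The variable $e^{2\pi i\xi_0}$ would be an eigenfunction of the shift with eigenvalue $e^{-2\pi i\tau}\ne1$, which contradicts mixing. This argument is classical (Furstenberg, Keynes and Shapiro, 1973).

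**Remark 3.2.** The density bound (1) matters. If each observation repeats its predecessor with probability $\rho\in(0,1)$ and is otherwise redrawn, then $\Lambda=\frac{1+\rho}{1-\rho}\Lambda_0$, which is not of the form (2).

The next theorem covers polynomial mixing.

**Theorem 3.2.** *Let $a>2$.*

1. *If an admissible process has $\beta(l)=O(l^{-a})$, then its kernel is $\Lambda_k$ for a dependence density with $\omega_k(r)=O(r^{-a})$.*
2. *If $\Lambda_k$ is nondegenerate and $\omega_k(r)=O(r^{-a-2})$, then $\Lambda_k$ is attained by an admissible process with $\beta(l)=O(l^{-a})$.*

The gap between the two exponents cannot be closed. To show this, regard $\mathcal T$ as a circle of length $L=1-2\epsilon$ with arc distance $d$. For $s>2$ and $u,v\in\mathcal T$, define
$$\kappa_s(u,v)=\frac18\int_0^{L/2}\delta^{-1/s}\left\{\frac{L\,(\delta-d(u,v))_+}{\delta^2}-1\right\}d\delta=\frac{Ls^2}{8(s+1)}\,d(u,v)^{-1/s}+O(1), \tag{4}$$
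and set $\kappa_s=0$ outside $\mathcal T^2$. With $\bar x=\mathrm E x_t$, let $\Lambda_s^\pm$ be the kernel (2) for $k=\pm\kappa_s\bar x\bar x'$.

**Theorem 3.3.** *Let $a>2$ and $s>2$. Both kernels $\Lambda_s^\pm$ are nondegenerate, and both have $\omega_k(r)\asymp r^{-s}$ as $r\to\infty$. Among admissible processes with $\beta(l)=O(l^{-a})$:*

1. *$\Lambda_s^+$ is attained if $a<s$, and is not attained if $a>s$;*
2. *$\Lambda_s^-$ is attained if and only if $a\le s-2$.*

Thus both exponents in Theorem 3.2 are sharp. Taking $s=a+1$ shows more: at a polynomial rate $a>2$, no condition on $\|k\|$ alone can characterize the attainable nondegenerate kernels.

The asymmetry has a simple source. One rare cluster of $N$ observations creates about $N^2$ pairs of nearly equal ranks. A count of such pairs cannot fall below zero, so an equally rare event cannot create a comparable shortage.

## 4 Implications for HAR Inference in QR

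Let $G$ be the centered Gaussian process on $\mathcal T$ with kernel $\Lambda$, and let $D(\tau)=\mathrm E[f(x_t'\beta_0(\tau)|x_t)x_tx_t']$. Fix a coordinate vector $e$ and put $X(\tau)=e'D(\tau)^{-1}G(\tau)$. We consider the processes
$$t^\infty(\tau)=\frac{X_0(\tau)}{\big\{\sum_{i\ge1}w_iX_i(\tau)^2\big\}^{1/2}}, \tag{5}$$
where the $X_i$ are independent copies of $X$, and the fixed weights satisfy $w_i\ge0$ and $0<\sum_i w_i<\infty$. The fixed-$K$ limit in Proposition 3.1 of CGRVY has $K$ weights equal to $1/K$. Their Bartlett fixed-$b$ limit also has the form (5), by the usual Mercer expansion (see Sun, 2014).

### 4.1 Finite Collections of Quantiles

On a fixed grid, the assumptions place no restriction on a nonsingular covariance matrix.

**Proposition 4.1.** *Let $\tau_1<\dots<\tau_m$ lie in $\mathcal T$. Every positive definite $mp\times mp$ matrix equals $[\Lambda(\tau_i,\tau_j)]_{i,j}$ for some finitely dependent admissible process with a nondegenerate kernel. Consequently, for every finite $c$, the supremum of $\Pr(\sup_{\tau\in\mathcal T}|t^\infty(\tau)|>c)$ over these processes is one.*

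### 4.2 A Continuum of Quantiles

On a grid, studentization removes the variances and leaves the correlations. On the continuum it does not achieve even this reduction.

**Proposition 4.2.** *Consider two geometrically β-mixing admissible processes with nondegenerate kernels. Their limits $t^\infty$ have the same finite-dimensional distributions on $\mathcal T$ if and only if $X$ has the same covariance function under both.*

One might hope that observing a whole path in $\tau$ would reveal the nuisance parameter, as it reveals the variance of a Brownian motion. With a fixed number of series terms, it does not.

**Proposition 4.3.** *For the two processes in Proposition 4.2 and any finite $K$, the laws of $K+1$ independent copies of $G$ are mutually absolutely continuous. Hence no function of these copies can equal, almost surely under both, a quantity that differs between the two models.*

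**Remark 4.1.** Propositions 4.1 and 4.2 concern the statistic (5), and Proposition 4.3 concerns exact recovery of a feature of $\Lambda$. They do not rule out tests based on other statistics or on randomization.

## 5 Conclusion

With bounded regressors, the nondegenerate kernels allowed by the assumptions of CGRVY are exactly those with an exponentially integrable dependence density. These assumptions therefore yield no finite least favorable Sup-t critical value and no restriction on a nonsingular covariance matrix over a fixed grid. At polynomial rates with exponent above two, attainability also depends on the sign of the dependence. We have not characterized the attainable degenerate kernels, nor treated unbounded regressors or slower mixing.

## A Appendix: Proofs of Theorems and Propositions

The constants $c,C>0$ may change from line to line. For a function $g$ on the square of a probability space $(\mathcal W,\mu)$, write $g^\top(v,w)=g(w,v)$. Call $g$ *centered* if it integrates to zero in each argument, and put
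$$g^\circ(v,w)=g(v,w)-\int g(v,\cdot)\,d\mu-\int g(\cdot,w)\,d\mu+\iint g\,d\mu^2 .$$
This operation increases $L^1$ and $L^\infty$ norms by a factor of at most four. A bounded function that is centered almost everywhere is taken to be centered everywhere, by setting it to zero on a null set of rows and columns.

Theorems 3.1 and 3.2 follow from two quantitative statements.

**Proposition A.1.** *If an admissible process has $\sum_l l\beta(l)<\infty$, then $\Lambda=\Lambda_k$ for a dependence density $k$. For some $C$ and all $n\ge1$,*
$$\omega_k(Cn)\le n^{-1}\sum_{l>n}\beta(l).$$

*Proof.* Whenever $U_t$ falls in an end interval, replace it by an independent uniform draw from that interval. This changes neither the scores on $\mathcal T$ nor the law of $(x_t,U_t)$, and it does not increase the mixing coefficients.

The pair $(U_0,U_j)$ now has a density bounded uniformly in $j\ge1$. On $\mathcal T^2$ the bound is $\check f/\underline f^2$, by (1) and a change of variables conditional on $(x_0,x_j)$. If $A$ is contained in an end interval, then $\Pr(U_0\in A,U_j\in B)\le \mathrm{Leb}(A)\mathrm{Leb}(B)/\epsilon$. The same holds if $B$ is contained in an end interval.

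Since $x_t$ is bounded, the matrix measure
$$S\mapsto \mathrm E\big[x_0x_j'\,I\{(U_0,U_j)\in S\}\big]-\bar x\bar x'\,\mathrm{Leb}(S)$$
has a density $m_j$ with $\|m_j\|\le C$. The subtracted term is the value of the first term under independence, so $\iint\|m_j\|\le C\beta(j)$. Moreover,
$$\mathrm{Cov}\big(z_0(\tau_1),z_j(\tau_2)\big)=\iint\psi_{\tau_1}(u)\psi_{\tau_2}(v)m_j(u,v)\,du\,dv=\int_0^{\tau_1}\!\!\int_0^{\tau_2}m_j^\circ .$$

Put $k_j(u,v)=m_j^\circ(u,v)+m_j^\circ(v,u)'$. For some $C_0$, we have $\|k_j\|\le C_0$ and $\iint\|k_j\|\le C_0\beta(j)$. Therefore
$$\iint\Big(\sum_j\|k_j\|\Big)^2\le2\sum_j\sum_{i\le j}\iint\|k_i\|\,\|k_j\|\le2C_0^2\sum_j j\beta(j)<\infty. \tag{6}$$
Thus $k=\sum_{j\ge1}k_j$ is a dependence density and $\Lambda=\Lambda_k$. If $\|k\|>2C_0n$, then $\sum_{j>n}\|k_j\|>C_0n$. Markov's inequality gives the tail bound. ∎

**Proposition A.2.** *Suppose that $\Lambda_k$ is nondegenerate and $\iint\|k\|^s<\infty$ for some $s>4$. Then $\Lambda_k$ is attained by an admissible process such that, for some $c>0$ and all large $n$,*
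$$\beta(n)\le\sum_{l\ge n}l\,\omega_k(cl).$$

The proof uses three lemmas, which are proved in Appendix B. Let $\mu$ be the law of $(x_t,U_t)$ on $\mathcal W=\mathbb R^p\times[0,1]$. Call a stationary process $W$ with marginal $\mu$ *regular* if $(W_0,W_j)$ has a density $1+\rho_j$ with respect to $\mu^2$, where $\sup_{j\ge1}\|\rho_j\|_\infty<\infty$ and $\sum_j\|\rho_j\|_1<\infty$. For such a process define the symmetric, centered function
$$h[W]=\sum_{j\ge1}(\rho_j+\rho_j^\top).$$

**Lemma A.1.** *Let $h$ be symmetric, centered, and constant on products of cells of a finite partition. Suppose that $\langle\phi,h\phi\rangle\ge-\|\phi\|_2^2$ for all $\phi\in L^2(\mu)$. Then there are finitely dependent regular processes with $\|h[W]-h\|_\infty$ arbitrarily small.*

**Lemma A.2.** *Let $b$ be symmetric with $|b|\le1/32$, and suppose that it vanishes outside a symmetric set of $\mu^2$-measure $\sigma$. Then $b^\circ=g+g^\top$ for a centered $g$ with*
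$$\|g\|_\infty\le\tfrac18,\qquad \|g\|_1\le\tfrac18\sigma,\qquad \sup_v\int|g(z,v)|\,\mu(dz)\le\tfrac18\sqrt\sigma .$$

**Lemma A.3.** *Let $g_1,g_2,\dots$ be centered, and let $\eta_l\ge0$ satisfy*
$$\|g_l\|_\infty\le\tfrac14,\qquad\sup_v\int|g_l(z,v)|\,\mu(dz)\le\eta_l,\qquad\sum_l l\eta_l\le\tfrac12 .$$
*Put $\pi_0=\prod_l(1-\eta_l)$. There is a regular process with*
$$\|\rho_j-\pi_0g_j\|_\infty\le4\sum_{l>j}\eta_l,\qquad \beta(n)\le2\sum_{l\ge n}l\,\|g_l\|_1 .$$

*Proof of Proposition A.2.* Define
$$h\big((x,u),(\tilde x,v)\big)=x'Q^{-1}k(u,v)Q^{-1}\tilde x .$$
This function is symmetric and centered, and $|h|\le C\|k\|$ almost everywhere. For $\phi\in L^2(\mu)$, let $g(u)=Q^{-1}\mathrm E[x_t\phi(x_t,u)]$. The function $x'g(u)$ is an orthogonal projection of $\phi$, so (3) gives
$$\langle\phi,h\phi\rangle=\iint g'kg\ge-(1-\lambda)\|\phi\|_2^2. \tag{7}$$
Choose $\theta\in(0,1/4)$ with $(1-2\theta)^2\ge1-\lambda$. We construct three independent regular processes such that
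$$h=(1-2\theta)^2\,h[W^{(1)}]+\theta^2\,h[W^{(2)}]+\theta^2\,h[W^{(3)}]. \tag{8}$$

*Step 1: a step function.* Take increasing finite partitions that generate the Borel sets of $\mathcal W$. Let $h_m$ be the average of $h$ over products of cells of the $m$-th partition. It is symmetric and centered, it satisfies (7), and $h_m\to h$ in $L^s$ by martingale convergence. Put
$$R=\theta^{-2}(h-h_m),\qquad\sigma_l=\mu^2\{|R|>l/32\},\qquad\eta_l=\sqrt{\sigma_l}\qquad(l\ge1).$$
Since $\eta_l\le(32\|R\|_s/l)^{s/2}$ and $s>4$, we may fix $m$ so large that $\sum_l l\eta_l\le1/128$. Lemma A.1, applied to $h_m/(1-2\theta)^2$, gives a finitely dependent $W^{(1)}$ with
$$\big\|h_m-(1-2\theta)^2h[W^{(1)}]\big\|_\infty\le\theta^2/16. \tag{9}$$

*Step 2: the unbounded part.* Split $R=\sum_{l\ge0}b_l$ into the layers
$$b_l=\mathrm{sign}(R)\min\{1/32,\ (|R|-l/32)_+\}.$$
As $R$ is centered, $R=\sum_{l\ge0}b_l^\circ$ in $L^1$. For $l\ge1$, Lemma A.2 gives $b_l^\circ=\tilde g_l+\tilde g_l^\top$. We have $\pi_0=\prod_l(1-\eta_l)\ge1/2$, so Lemma A.3 applies to $g_l=\tilde g_l/\pi_0$. The resulting process $W^{(2)}$ satisfies
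$$\big\|R-h[W^{(2)}]\big\|_\infty\le\|b_0^\circ\|_\infty+8\sum_l l\eta_l\le\tfrac18+\tfrac1{16}, \tag{10}$$
and its mixing coefficients are at most $\sum_{l\ge n}l\sigma_l$. Because $h_m$ is bounded, $\sigma_l\le\omega_k(cl)$ for some $c>0$ and all large $l$.

*Step 3: exact correction.* By (9) and (10), the symmetric centered function
$$g=\theta^{-2}\big\{h-(1-2\theta)^2h[W^{(1)}]\big\}-h[W^{(2)}]$$
has $\|g\|_\infty\le1/4$. Apply Lemma A.3 with $g_1=g$ and $\eta_1=1/2$, and with $g_l=0$ and $\eta_l=0$ for $l\ge2$. This gives a finitely dependent $W^{(3)}$ with $\rho_1=g/2$ and $\rho_j=0$ for $j\ge2$. Thus $h[W^{(3)}]=g$, which proves (8).

*Step 4: assembly.* Let $I_t$ be i.i.d., independent of the three processes, and equal to $1,2,3$ with probabilities $(p_1,p_2,p_3)=(1-2\theta,\theta,\theta)$. Put $W_t=W_t^{(I_t)}$. Its pair densities are $1+\sum_ip_i^2\rho_j^{(i)}$. They are uniformly bounded above, and are bounded below by $1-\sum_ip_i^2>0$. By (8), $h[W]=h$.

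Total variation is subadditive over independent components, so the mixing coefficients of $W$ are at most the sum of those of the three processes. This gives the stated bound on $\beta(n)$.

Write $W_t=(x_t,U_t)$ and set $y_t=F^{-1}(U_t|x_t)$. The marginal law is the prescribed one. The two-sided bounds on the pair densities give a uniform bound on the density of $(U_0,U_j)$ given $(x_0,x_j)$. Together with $f\le\bar f$, this yields (1). Finally,
$$\Lambda(\tau_1,\tau_2)-\Lambda_0(\tau_1,\tau_2)=\iint x\,\psi_{\tau_1}(u)\,h\,\psi_{\tau_2}(v)\,\tilde x'\,d\mu^2=\int_0^{\tau_1}\!\!\int_0^{\tau_2}k .\qquad∎$$

**Proof of Theorems 3.1 and 3.2.** The integrability condition in Theorem 3.1 is equivalent to $\omega_k(r)=O(e^{-cr^\gamma})$ for some $c>0$. Both sums in Propositions A.1 and A.2 preserve this type of decay, up to a change in $c$. They also preserve the property of vanishing for large arguments. This proves Theorem 3.1.

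If $\beta(l)=O(l^{-a})$, Proposition A.1 gives $\omega_k(r)=O(r^{-a})$. If $\omega_k(r)=O(r^{-a-2})$, then $k\in L^s$ for $4<s<a+2$, and Proposition A.2 gives $\beta(n)=O(n^{-a})$. ∎

**Proof of Theorem 3.3.** The expression in braces in (4) has integral zero over $v\in\mathcal T$, and its absolute integral is at most $2L$. Hence $\kappa_s$ is centered and $\sup_u\int|\kappa_s(u,v)|\,dv\le1/2$. By Schur's test, its operator norm is at most $1/2$. Since $Q-\bar x\bar x'$ is positive semidefinite, (3) holds with $\lambda=1/2$ for both signs.

The last expression in (4) shows that $\omega_k(r)\asymp r^{-s}$, and in particular that $\kappa_s\in L^2$. By Theorem 3.2, $\Lambda_s^+$ is not attained if $a>s$, and $\Lambda_s^-$ is attained if $a\le s-2$. Two claims remain.

*(i) $\Lambda_s^+$ is attained if $a<s$.* For $0<\delta\le L/2$, a block of type $\delta$ has length $N(\delta)=1+\lceil\delta^{-1/a}\rceil$. To fill it, choose a uniformly located arc of length $\delta$ on the circle $\mathcal T$ and draw the entries independently and uniformly from that arc. Each entry is uniform on $\mathcal T$. Two entries have density $L(\delta-d)_+/\delta^2$ relative to a pair of independent uniform points.

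Define a probability law on types by
$$\nu(d\delta)=\frac{\delta^{-1/s}}{8\{N(\delta)-1\}}\,d\delta,$$
with the remaining mass, which is positive, assigned to blocks consisting of one uniform point. Concatenate independent blocks whose types have law proportional to $\nu/N$, and take the stationary version. The block covering time zero then has type law $\nu$. Independently at each time, with probability $2\epsilon$, replace the entry by a uniform draw from the union of the end intervals. Call the result $U_t$. It is uniform on $[0,1]$.

Let $1+\rho_j$ be the density of $(U_0,U_j)$. Given the positions and types of the blocks, all entries are uniform and different blocks are independent. Hence $\rho_j=0$ outside $\mathcal T^2$. On $\mathcal T^2$, summing over the other members of the block covering zero gives
$$\sum_{j\ne0}\rho_j=\int\{N(\delta)-1\}\left\{\frac{L(\delta-d)_+}{\delta^2}-1\right\}\nu(d\delta)=\kappa_s .$$
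Because $a<s$,
$$\int_0^{L/2}\delta^{-1}\,\nu(d\delta)\le\int_0^1\delta^{1/a-1/s-1}\,d\delta<\infty .$$
This bounds $\rho_j$ uniformly in $j$. It also gives $\int N^a\,d\nu<\infty$, since $N(\delta)^a\le3^a/\delta$.

We use the following result of Lindvall (1979). Suppose that two independent integer-valued renewal processes have the same aperiodic increment law, and that the increments and both delays have finite moments of order $a\ge1$. Then their first common renewal time has a finite moment of order $a$.

Take an independent copy of our process, and let $T^*$ be the first positive time at which both processes start a block. Blocks of length one have positive probability, so the cited result gives $\mathrm E(T^*)^a<\infty$. Follow the copy before $T^*$ and the original from $T^*$ onward. The spliced process has the original law and is independent of the original up to time zero. Thus $\beta(n)\le\Pr(T^*>n)=O(n^{-a})$.

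Now take $x_t$ i.i.d. and independent of $(U_t)$, and set $y_t=F^{-1}(U_t|x_t)$. This process is admissible and has kernel $\Lambda_s^+$.

*(ii) If $\Lambda_s^-$ is attained, then $a\le s-2$.* Use the modified ranks from the proof of Proposition A.1, and let $1+\rho_j$ be their pair densities. The first regressor is one, so $\rho_j$ is the $(1,1)$ entry of $m_j$. Uniqueness of the dependence density gives $\sum_{j\ge1}(\rho_j+\rho_j^\top)=-\kappa_s$. As in (6), $\sum_j|\rho_j|\in L^2$. By the Cauchy–Schwarz inequality, every mean-zero $g\in L^2[0,1]$ therefore satisfies
$$\mathrm E\Big(\sum_{t=1}^Mg(U_t)\Big)^2\le CM\|g\|_2^2. \tag{11}$$

For small $\delta>0$, define
$$\phi(u,v)=I\{u,v\in\mathcal T,\ d(u,v)\le\delta\}+(\delta/\epsilon)\,I\{u\notin\mathcal T,\ v\notin\mathcal T\}.$$
This function is nonnegative and symmetric, $\phi-2\delta$ is centered, and $\|\phi-2\delta\|_2^2\le C\delta$. Put $\gamma_j=\mathrm E\phi(U_0,U_j)-2\delta$. Then $\gamma_j\ge-2\delta$, the sequence is absolutely summable, and (4) gives
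$$\sum_{j\ge1}\gamma_j=-\frac12\iint\phi\,\kappa_s\le-c\,\delta^{1-1/s}. \tag{12}$$

We now bound this sum from below. Let $I<J$ be integer intervals of length $M$, at distance at least $M$, and let $Z=\sum_{t\in I}\sum_{t'\in J}\phi(U_t,U_{t'})$. Let $Z^*$ be the same sum with the second block replaced by an independent copy. Then $\mathrm EZ^*=2\delta M^2$. Applying (11) first to one block and then to the other gives $\mathrm{Var}(Z^*)\le CM^2\delta$.

Couple the two sums so that $\Pr(Z\ne Z^*)\le\beta(M)$. Since $Z\ge0$, we have $\mathrm EZ\ge\mathrm EZ^*-\mathrm E[Z^*I(Z\ne Z^*)]$. Therefore
$$\sum_{t\in I}\sum_{t'\in J}\gamma_{t'-t}\ \ge\ -2\delta M^2\beta(M)-CM\sqrt{\delta\,\beta(M)}. \tag{13}$$

Fix a power of two $N$, and decompose the pairs $1\le t<t'\le2^n$ in the manner of Whitney. At most $2N\cdot2^n$ pairs lie in equal or adjacent dyadic intervals of length $N$. For any other pair, let $M\ge N$ be the largest dyadic length at which the intervals $I\ni t$ and $J\ni t'$ are neither equal nor adjacent. The resulting products $I\times J$ partition the remaining pairs. The parents of $I$ and $J$ are adjacent, so there are at most $2\cdot2^n/M$ products of side $M$.

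Use $\gamma_j\ge-2\delta$ for the first group and (13) for each product. Dividing by $2^n$ and letting $n\to\infty$ gives
$$\sum_{j\ge1}\gamma_j\ge-4N\delta-C\sum_{M=N,2N,4N,\dots}\Big\{\delta M\beta(M)+\sqrt{\delta\beta(M)}\Big\}\ge-C\big(N\delta+\delta^{1/2}N^{-a/2}\big).$$
With $N\asymp\delta^{-1/(a+2)}$, the right side is at least $-C\delta^{1-1/(a+2)}$. Comparison with (12) as $\delta\to0$ yields $s\ge a+2$. ∎

**Proof of Proposition 4.1.** Let $\Sigma$ be the given matrix. By adjoining identity blocks if necessary, we may assume that the grid contains $\epsilon$ and $1-\epsilon$. Extend $\Sigma_{ij}-\Lambda_0(\tau_i,\tau_j)$ by zero when either argument is $0$ or $1$, and interpolate bilinearly. The mixed derivative of the interpolant is a bounded dependence density $k$, and $\Lambda_k$ equals $\Sigma$ on the grid.

For $g=\sum_ic_i\psi_{\tau_i}$, the form $\int g'Qg+\iint g'kg$ equals $\sum_{i,j}c_i'\Sigma_{ij}c_j$, which is positive definite. The operator $k$ vanishes on the orthogonal complement of this finite-dimensional space. Thus (3) holds, and Theorem 3.1 applies.

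When $\Sigma$ is the identity, the variables $t^\infty(\tau_i)$ are i.i.d., with a law that depends only on the weights and has unbounded support. Hence $\Pr(\max_i|t^\infty(\tau_i)|\le c)\to0$ as $m\to\infty$. ∎

**Proof of Proposition 4.2.** The "if" part is immediate. For the converse, let $\sigma^2(\tau)>0$ and $r(\tau_1,\tau_2)$ be the variance and correlation functions of $X$. Since $t^\infty$ has the sign of $X_0$,
$$\Pr\{t^\infty(\tau_1)t^\infty(\tau_2)>0\}=\tfrac12+\pi^{-1}\arcsin r(\tau_1,\tau_2).$$
The law of $t^\infty$ therefore determines $r$. It remains to recover $\sigma$.

Assumption 1 implies that $D$ is Lipschitz and that $D-\underline fQ$ is positive semidefinite. Thus $\ell(\tau)=D(\tau)^{-1}e$ is Lipschitz, and it depends only on the marginal law. Since $k\in L^2$, the Cauchy–Schwarz inequality in (2) gives, as $\delta\downarrow0$,
$$\mathrm{Var}\{G(\tau+\delta)-G(\tau)\}=\delta Q+o(\delta),\qquad\Lambda(\tau+\delta,\tau+\delta)-\Lambda(\tau,\tau)=o(\sqrt\delta).$$
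It follows that $\mathrm{Var}\{X(\tau+\delta)-X(\tau)\}=\delta\,\ell(\tau)'Q\ell(\tau)+o(\delta)$ and $\sigma(\tau+\delta)-\sigma(\tau)=o(\sqrt\delta)$. The variance of the increment also equals
$$\{\sigma(\tau+\delta)-\sigma(\tau)\}^2+2\sigma(\tau)\sigma(\tau+\delta)\{1-r(\tau,\tau+\delta)\}.$$
Consequently,
$$\lim_{\delta\downarrow0}\frac{2\{1-r(\tau,\tau+\delta)\}}{\delta}=\frac{\ell(\tau)'Q\,\ell(\tau)}{\sigma^2(\tau)} .$$
This determines $\sigma$ on $[\epsilon,1-\epsilon)$, and continuity gives the endpoint. ∎

**Proof of Proposition 4.3.** Given Proposition A.1, this is the standard equivalence argument for Gaussian measures. Choose a basis $(g_i)$ of $\mathcal H$ that is orthonormal for the inner product $\int g'Q\tilde g$ and diagonalizes the form $\iint g'k\tilde g$. The eigenvalues satisfy $\inf_i\lambda_i>-1$ and $\sum_i\lambda_i^2<\infty$.

The process $\sum_i\xi_i\int_0^\tau Qg_i$, with independent $\xi_i\sim N(0,1+\lambda_i)$, has kernel $\Lambda_k$. With $\xi_i\sim N(0,1)$, it has kernel $\Lambda_0$. By Kakutani's (1948) criterion, products of the laws $N(0,1+\lambda_i)$ and $N(0,1)$ are equivalent when all $\lambda_i>-1$ and $\sum_i\lambda_i^2<\infty$. Both laws of $G$ are therefore equivalent to its law under $\Lambda_0$. Finite products preserve equivalence. ∎

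## B Auxiliary Lemmas

**Proof of Lemma A.1.** Discard null cells. Let the remaining cells $A_i$ have probabilities $p_i$, and let $h_{ij}$ be the value of $h$ on $A_i\times A_j$. Define
$$\Sigma_{ij}=p_iI(i=j)-p_ip_j+p_ip_jh_{ij}.$$
This matrix is positive semidefinite by hypothesis, and its rows sum to zero. Let $\xi=\Sigma^{1/2}\varepsilon$, where $\varepsilon$ is a vector of independent symmetric signs. Then $\xi$ is bounded, has mean zero and covariance $\Sigma$, and its coordinates sum to zero.

For large $N$, the numbers $Np_i+\sqrt N\xi_i$ are nonnegative and sum to $N$. We round them by systematic sampling (Madow, 1949). Let $s_i$ be their partial sums, with $s_0=0$, let $\zeta$ be an independent uniform variable on $[0,1)$, and put
$$n_i=\lfloor s_i+\zeta\rfloor-\lfloor s_{i-1}+\zeta\rfloor.$$
These nonnegative integers sum to $N$ and have means $Np_i$. The rounding errors are at most one, so their covariance matrix is $N\Sigma+O(\sqrt N)$.

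Arrange $n_i$ copies of each label $i$ in uniformly random order, and replace each label independently by a draw from $\mu(\cdot|A_i)$. Every entry of this block has law $\mu$. Two different entries have, on $A_i\times A_j$, the density
$$\frac{\mathrm E[n_in_j]-Np_iI(i=j)}{N(N-1)p_ip_j}=1+\frac{h^{(N)}_{ij}}{N-1},\qquad h^{(N)}=h+O(N^{-1/2}).$$

Now cut each edge of $\mathbb Z$ independently with probability $\alpha$. Fill the intervals with lengths in $[N_0,N_1]$ by independent blocks of the above kind, and fill all other sites by independent draws from $\mu$. The process is stationary. It is finitely dependent, because each entry can be generated from independent variables within a bounded distance of it.

Given the cuts, all entries have law $\mu$ and different intervals are independent. The process is therefore regular, and
$$h[W]=\sum_{N=N_0}^{N_1}N\alpha^2(1-\alpha)^{N-1}\,h^{(N)}.$$
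The coefficient of $h^{(N)}$ is the probability that the interval containing zero has length $N$. Choosing first $N_0$ large, then $\alpha$ small, and then $N_1$ large proves the lemma. ∎

**Proof of Lemma A.2.** We orient pairs by degree, a device from graph algorithms (Chiba and Nishizeki, 1985). Let $S$ be the given set, let $\deg(v)=\mu\{z:(z,v)\in S\}$, and define
$$\tilde g(z,v)=b(z,v)\Big[I\{\deg(z)>\deg(v)\}+\tfrac12I\{\deg(z)=\deg(v)\}\Big].$$
Then $b=\tilde g+\tilde g^\top$. If $\deg(v)=0$, the function $\tilde g(\cdot,v)$ vanishes almost everywhere. Otherwise, Markov's inequality shows that it vanishes outside a set of measure at most $\min\{\deg(v),\sigma/\deg(v)\}\le\sqrt\sigma$.

Thus $\tilde g$ satisfies the three required bounds with $1/32$ in place of $1/8$. So does each of the other three terms in the definition of $\tilde g^\circ$. Take $g=\tilde g^\circ$. ∎

**Proof of Lemma A.3.** Let $g_l^\pm$ be the positive and negative parts of $g_l$. By centering,
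$$m_l(v):=\int g_l^+(z,v)\,\mu(dz)=\int g_l^-(z,v)\,\mu(dz)\le\eta_l/2 .$$
Define
$$q_l(z,v,w)=\eta_l+g_l^+(z,w)-m_l(w)+g_l^-(z,v)-m_l(v).$$
Then $0\le q_l\le1$. Centering in each of the two arguments gives
$$\int q_l(z,v,w)\,\mu(dz)=\eta_l, \tag{14}$$
$$\int q_l(z,v,w)\,\mu(dv)-\int q_l(z,w,v)\,\mu(dv)=g_l(z,w). \tag{15}$$

*Construction.* Take mutually independent variables $V_t\sim\mu$, $Z_{t,l}\sim\mu$ and $\zeta_{t,l}\sim\mathrm{Unif}[0,1]$, for $t\in\mathbb Z$ and $l\ge1$. Start from $Y_{t,0}=V_t$. Move $(t,l)$ is accepted on the event
$$J_{t,l}=\{\zeta_{t,l}\le q_l(V_{t-l},Y_{t,l-1},Z_{t,l})\}.$$
Set $Y_{t,l}=Z_{t,l}$ on this event, and $Y_{t,l}=Y_{t,l-1}$ otherwise.

Call $t-l$ the *stage* of move $(t,l)$. Let $\mathcal F_n$ be generated by the $V_t$ with $t\ge n$ and by the pairs $(Z_{t,l},\zeta_{t,l})$ of stage at least $n$. These σ-fields grow as $n$ decreases. The variable $Y_{t,l-1}$ is $\mathcal F_{t-l+1}$-measurable, while $(V_{t-l},Z_{t,l},\zeta_{t,l})$ is independent of $\mathcal F_{t-l+1}$. By (14),
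$$\Pr(J_{t,l},\ Z_{t,l}\in B\mid\mathcal F_{t-l+1})=\eta_l\,\mu(B). \tag{16}$$

Viewed at one site, move $l$ is thus an independent redraw from $\mu$, made with probability $\eta_l$. Almost surely only finitely many moves are accepted at each site. The final values $W_t$ form a stationary process with marginal $\mu$. The law of $(V_t,W_t)$ is a mixture: the two are equal with weight $\pi_0$, and independent with weight $1-\pi_0$.

*The leading term.* Fix $j\ge1$. The variable $Y_{j,j-1}$ has law $\mu$ and is independent of $(V_0,W_0)$. By (15), the conditional density of $Y_{j,j}$ given $(V_0,W_0)$ is $1+g_j(V_0,\cdot)$. Since $g_j$ is centered, $(W_0,Y_{j,j})$ has density $1+\pi_0g_j$.

*Later moves.* Let $l>j$, and let $A$ and $B$ be measurable sets. We have
$$\{W_0\in A\}\subset\{V_0\in A\}\cup\bigcup_{i\ge1}\big(J_{0,i}\cap\{Z_{0,i}\in A\}\big).$$
The moves $(0,i)$ and $(j,l)$ both have negative stages. If $i\ne l-j$, the stages differ, and two applications of (16) give
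$$\Pr(J_{0,i},\ Z_{0,i}\in A,\ J_{j,l},\ Z_{j,l}\in B\mid\mathcal F_0)=\eta_i\eta_l\,\mu(A)\mu(B).$$
If $i=l-j$, drop the event $J_{0,i}$. The proposal $Z_{0,i}$ is independent of everything that remains, so the probability is at most $\eta_l\mu(A)\mu(B)$. Since $\sum_i\eta_i\le1/2$,
$$\Pr(W_0\in A,\ J_{j,l},\ Z_{j,l}\in B\mid\mathcal F_0)\le\eta_l\,\mu(B)\big\{I(V_0\in A)+\tfrac32\mu(A)\big\}. \tag{17}$$

Taking expectations in (17) gives
$$\Pr(W_0\in A,\ J_{j,l},\ Z_{j,l}\in B)\le\tfrac52\,\eta_l\,\mu(A)\mu(B).$$
Next use (17) with $\mathcal W$ in place of $B$, and multiply by the $\mathcal F_0$-measurable indicator $I(Y_{j,j}\in B)$. The density of $Y_{j,j}$ given $V_0$ is at most $5/4$, so
$$\Pr(W_0\in A,\ J_{j,l},\ Y_{j,j}\in B)\le\tfrac{25}8\,\eta_l\,\mu(A)\mu(B).$$

The value $W_j$ equals $Y_{j,j}$ unless a move with $l>j$ is accepted. In that case it equals the last accepted proposal. The preceding two bounds therefore imply
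$$\big|\Pr(W_0\in A,W_j\in B)-\Pr(W_0\in A,Y_{j,j}\in B)\big|\le4\,\mu(A)\mu(B)\sum_{l>j}\eta_l .$$
The monotone class theorem extends this bound from rectangles to all measurable sets. This proves the bound on $\rho_j-\pi_0g_j$, and regularity follows from it.

*Mixing.* Recompute $(W_t)_{t\ge n}$ after replacing $(V_t)_{t\le0}$ by an independent copy $(V_t^*)_{t\le0}$, keeping all other variables. The result $(W_t^*)_{t\ge n}$ has the same law and is independent of $(W_t)_{t\le0}$.

At site $t$, the two computations can first differ only at a move $l\ge t$. This requires $\zeta_{t,l}$ to lie between $q_l(V_{t-l},Y_{t,l-1},Z_{t,l})$ and $q_l(V^*_{t-l},Y_{t,l-1},Z_{t,l})$. The four variables appearing as arguments are independent with law $\mu$, so this event has probability at most $2\|g_l\|_1$. Hence
$$\beta(n)\le\sum_{t\ge n}\sum_{l\ge t}2\|g_l\|_1\le2\sum_{l\ge n}l\,\|g_l\|_1 .\qquad∎$$
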